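\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\*#1{\boldsymbol{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of a Regret Guarantee\\ for One-Step Lookahead Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the regret analysis of regularized optimal-point variance reduction (ROVR), a one-step lookahead Bayesian optimization method.
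The existing proof, due to \citet{takeno2026}, controls the Monte Carlo error through tail bounds, a Lipschitz estimate for the lookahead standard deviation, and a covering argument.
We observe that the one-step reduction in standard deviation is a quadratic form up to a factor of two.
The Monte Carlo error can therefore be read off from the variance of a single sample mean.
Moreover, we track the largest posterior standard deviation instead of its value at the optimum, so that the regret bound follows from the Gaussian maximal inequality.
We recover the full Bayesian simple regret bound on finite and continuous domains, with explicit constants and one logarithmic factor fewer in the Monte Carlo term.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximizer of a costly function by fitting a Gaussian process (GP) to past observations and querying the optimizer of an acquisition function (AF).
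A one-step lookahead AF scores an input by its effect on the next posterior.
Such a score is usually an expectation that has to be estimated by Monte Carlo (MC) sampling.

\citet[Theorem~4.5]{takeno2026} proved a Bayesian simple regret (BSR) bound for one such method, regularized optimal-point variance reduction (ROVR).
ROVR tries to reduce the posterior standard deviation (STD) at sampled maximizers.
The main obstacle in its analysis is that the query depends on the same samples that estimate its score.
The existing proof overcomes this by developing uniform tail bounds for the AF, separately for finite and continuous domains.

This paper shows that a second-moment computation is enough.
Our contributions are as follows:
\begin{enumerate}
    \item We bound the estimated STD reduction at the query by twice the true reduction plus $1/\sqrt{M}$ in expectation, where $M$ is the number of MC samples (Lemma~\ref{lem:MC}).
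    The argument needs no concentration inequality, covering, or Lipschitz constant.
    \item We deduce a bound on the largest posterior STD (Lemma~\ref{lem:STD}) and from it the BSR bound of \citet{takeno2026}, in a slightly stronger form (Theorem~\ref{thm:BSR}).
    \item As a by-product, we obtain a BSR bound that tolerates any number of MC samples and any error in posterior sampling (Corollary~\ref{cor:any}).
\end{enumerate}

\subsection{Related Work}

The unregularized AF goes back to \citet{nguyen2017}.
The regularization and the theorem that we reprove are due to \citet{takeno2026}, whose proof is the only earlier one we know.
We keep two of its ideas: using the regularizer to compare the query with another input, and telescoping the expected STD at the optimum.
The latter rests on the fact that posterior samples are distributed like the truth, as in \citet{russo2014}.

Bounding the largest posterior STD by the average STD at the queries is the standard analysis of maximum variance reduction (MVR) \citep{vakili2021}.
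Uniform decay of the posterior variance also underlies recent analyses of BO with added exploration steps \citep{kim2026} and of the upper confidence bound method with estimated hyperparameters \citep{wang2026}.
We treat ROVR as a perturbation of MVR.

Quadratic expressions for variance reduction are classical in active learning \citep{mackay1992}.
The device of controlling all empirical quadratic forms at once through one Hilbert--Schmidt norm comes from kernel principal component analysis \citep{shawetaylor2005,zwald2005}.
In BO, \citet{salgia2023} used sample covariance operators to study random designs.
What we add is the reduction of ROVR's MC error to this device.

\section{Preliminary}

\paragraph{Bayesian optimization}
Let $\*x^*$ be a maximizer of an unknown function $f$ on $\cX \subset \RR^d$.
In round $t$, the learner queries $\*x_t$ and receives $y_t = f(\*x_t) + \varepsilon_t$.
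We write $\cD_t = \{(\*x_i, y_i)\}_{i=1}^t$.
Ties in optimization problems are broken by a fixed measurable rule.

\paragraph{Regularity assumptions}
We work under the hypotheses of \citet{takeno2026}, of which the last two concern continuous domains only.
\begin{assumption}
\label{as:GP}
We have $f \sim \mathcal{GP}(0,k)$ for a known kernel $k \leq 1$.
The noises $\varepsilon_t \sim \mathcal{N}(0,\sigma^2)$, with $\sigma > 0$, are independent of each other and of $f$.
\end{assumption}
\begin{assumption}
\label{as:path}
The domain $\cX \subset [0,r]^d$ is compact and convex.
For some $a \geq 1$ and $b > 0$, the variable $G = \max_{j \leq d} \sup_{\*x \in \cX} |\partial_j f(\*x)|$ satisfies $\Pr(G > u) \leq ad\, e^{-u^2/b^2}$ for all $u > 0$.
\end{assumption}
\begin{assumption}
\label{as:kernel}
For some $L_k > 0$ and all $\*x, \*z \in \cX$, the prior STD of $f(\*x) - f(\*z)$ is at most $L_k \|\*x - \*z\|_1$.
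\end{assumption}
We put $L_f = b\bigl(\sqrt{\log(ad)} + \sqrt{\pi}/2\bigr)$.
Under Assumption~\ref{as:path}, $f$ is $G$-Lipschitz for $\|\cdot\|_1$ and $\EE[G^2] < \infty$, so $k$ is continuous.

\paragraph{Gaussian process model}
Given $\cD_t$, the function $f$ is a GP, whose mean, covariance, and STD we denote by $\mu_t$, $k_t$, and $\sigma_t$.
Querying $\*x$ in round $t$ would leave at $\*z$ the variance
\begin{equation}
    \sigma_t^2(\*z \mid \*x) = \sigma_{t-1}^2(\*z) - \frac{k_{t-1}^2(\*z,\*x)}{\sigma_{t-1}^2(\*x) + \sigma^2}.
    \label{eq:update}
\end{equation}
Thus, $\sigma_t(\*z) = \sigma_t(\*z \mid \*x_t) \leq \sigma_{t-1}(\*z) \leq 1$.
We write $s_t = \sup_{\*x \in \cX} \sigma_t(\*x)$.

\paragraph{Maximum information gain}
Let $\gamma_T = \sup \frac12 \log\det(\*I + \sigma^{-2}\*K)$, where $\*K$ ranges over the kernel matrices of $T$ inputs, repetitions allowed.
This is the largest mutual information between $f$ and noisy observations at $T$ fixed inputs.
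We put $C_1 = 2/\log(1+\sigma^{-2})$.

\paragraph{Performance measure}
After $T$ rounds, the learner recommends a maximizer $\hat{\*x}_T$ of $\mu_T$.
Its BSR is ${\rm BSR}_T = \EE[f(\*x^*) - f(\hat{\*x}_T)]$, averaged over $f$, the noise, and the MC samples.

\section{Regularized OVR}

ROVR takes sample sizes $M_t \geq 1$ and weights $c_1 \geq c_2 \geq \dots > 0$.
In round $t$, it draws $M_t$ independent paths from $p(f \mid \cD_{t-1})$ and computes their maximizers $\*x^*_{t,1}, \dots, \*x^*_{t,M_t}$.
It then queries a minimizer of $\frac{1}{M_t}\sum_{m} \sigma_t(\*x^*_{t,m} \mid \*x) - c_t \sigma_{t-1}(\*x)$.
Equivalently,
\begin{equation}
    \*x_t \in \argmax_{\*x \in \cX} \bigl\{ \Delta_t(\*x) + c_t \sigma_{t-1}(\*x) \bigr\},
    \qquad
    \Delta_t(\*x) = \frac{1}{M_t}\sum_{m=1}^{M_t} \bigl( \sigma_{t-1}(\*x^*_{t,m}) - \sigma_t(\*x^*_{t,m} \mid \*x) \bigr) \geq 0.
    \label{eq:AF}
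\end{equation}
Given $\cD_{t-1}$, the points $\*x^*, \*x^*_{t,1}, \dots, \*x^*_{t,M_t}$ are i.i.d.
In particular, $\*x_t$ and $\*x^*$ are independent given $\cD_{t-1}$.

\section{Analysis}

Throughout this section, we suppose that Assumption~\ref{as:GP} holds and that either $\cX$ is finite or Assumption~\ref{as:path} holds.
As in \citet{takeno2026}, posterior sampling is taken to be exact, except in Corollary~\ref{cor:any}.

\subsection{Analysis of Monte Carlo Estimation}
\label{sec:MC}

The regret analysis does not require $\Delta_t$ to be an accurate estimate.
A one-sided bound at the query, in expectation and up to a constant factor, suffices.

\begin{lemma}[Estimated STD reduction at the query]
\label{lem:MC}
For every $t \geq 1$,
\[
    \EE[\Delta_t(\*x_t)] \leq 2\,\EE[\sigma_{t-1}(\*x^*) - \sigma_t(\*x^*)] + \frac{1}{\sqrt{M_t}}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:MC}.

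\subsection{Regret Analysis}
\label{sec:regret}

Lemma~\ref{lem:MC} implies that ROVR reduces the uncertainty on the whole domain.

\begin{lemma}[Largest posterior STD]
\label{lem:STD}
For every $T \geq 1$,
\[
    \EE[s_T] \leq S_T := \sqrt{\frac{C_1\gamma_T}{T}} + \frac{2}{T c_T} + \frac{1}{T}\sum_{t=1}^T \frac{1}{c_t\sqrt{M_t}}.
\]
\end{lemma}

\begin{theorem}[BSR bound]
\label{thm:BSR}
Let $N_T = |\cX|$ if $\cX$ is finite and $N_T = \lceil drTL_f \rceil^d$ otherwise.
For every $T \geq 1$, ROVR satisfies
\begin{equation}
    {\rm BSR}_T \leq \sqrt{2\log N_T}\; S_T + \frac{1}{T}.
    \label{eq:main}
\end{equation}
In particular, the bound of \citet[Theorem~4.5]{takeno2026} holds:
\begin{equation}
    {\rm BSR}_T \leq \sqrt{\frac{C_1\beta_T\gamma_T}{T}}
    + O\rbr{\frac{\sqrt{\beta_T}}{T c_T}}
    + O\rbr{\frac{\sqrt{\beta_T}}{T}\sum_{t=1}^T \frac{\sqrt{\log M_t}}{\sqrt{M_t}\, c_t}}.
    \label{eq:original}
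\end{equation}
Here $\beta_T = 2\log(1+|\cX|T)$ if $\cX$ is finite, and $\beta_T = 2\log(1+(1+drTL)^d T)$ with $L = \max\{L_k, L_f\}$ under Assumptions~\ref{as:path} and~\ref{as:kernel}.
\end{theorem}
Appendix~\ref{app:regret} proves both statements.\footnote{
In the original proof, $O(\sqrt{\log M_t/M_t})$ abbreviates a quantity that is positive at $M_t = 1$, so $\log M_t$ stands for $\max\{1,\log M_t\}$.
We follow this convention.
Appendix~\ref{app:one} shows in addition that Eq.~\eqref{eq:original} stays true if rounds with $M_t = 1$ contribute zero to the sum.}

\paragraph{Proof sketch}
By Eq.~\eqref{eq:AF}, the STD at the query is within $\Delta_t(\*x_t)/c_t$ of the largest STD.
The reduction $\Delta_t(\*x_t)$ is at most a quadratic form in an average of $M_t$ i.i.d.\ matrices of Frobenius norm at most one.
Replacing this average by its mean costs $1/\sqrt{M_t}$, and what remains telescopes over $t$.
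Finally, the regret on a set of $N_T$ points is at most the maximum of $N_T$ centered Gaussian variables with STD at most $s_T$.

\paragraph{Convergence of the BSR bound}
If $M_t = \Theta(t)$ and $c_T = \Omega(\gamma_T^{-1/2})$, then $S_T = O(\sqrt{\gamma_T/T})$.
The same quadratic form also yields a bound in which the MC samples play no role.

\begin{corollary}[Arbitrary samples]
\label{cor:any}
Let the points $\*x^*_{t,m} \in \cX$ in Eq.~\eqref{eq:AF} be produced by any procedure that uses only $\cD_{t-1}$ and independent randomness.
Then Eq.~\eqref{eq:main} holds with $S_T$ replaced by $\sqrt{C_1\gamma_T/T} + 2\gamma_T/(T c_T)$.
\end{corollary}
The proof is in Appendix~\ref{app:any}.
Hence, if $c_T = \Omega(\sqrt{\gamma_T/T})$, the same rate is attained with a fixed number of approximate samples.

\paragraph{Comparison with the existing proof}
For the MC error, \citet{takeno2026} combines Hoeffding's inequality and a union bound (Theorem~4.1 there), Lipschitz continuity of $\*x \mapsto \sigma_t(\*z \mid \*x)$ (Lemma~4.2 there), and a net for each round followed by a quantile argument (Theorem~B.1 there).
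Lemma~\ref{lem:MC} replaces this whole chain.
Working with $s_T$ further removes the confidence bound decomposition and the Lipschitz continuity of $\sigma_T$ (Lemma~4.4 there).
Both proofs use the information gain inequality, a telescoping sum, and one final discretization of $f$.
In ours, that discretization is the only estimate that distinguishes finite from continuous domains.

\section{Conclusion}

We derived the BSR bound of ROVR from the variance of a sample mean and a comparison with MVR.

\paragraph{Limitations and future work}
Our argument needs $c_t > 0$, and it gives no bound on the cumulative regret.
Moreover, Lemma~\ref{lem:MC} is tailored to the regret analysis and is not a two-sided accuracy guarantee for the AF.
Whether the quadratic form can also handle the unregularized method is a natural next question.

\appendix

\section{Auxiliary Results}

We use three standard facts and include their proofs.
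They appear in \citet[Lemmas~5.3 and~5.4]{srinivas2010}, \citet[Section~2.5]{boucheron2013}, and \citet[Lemma~H.1]{takeno2023}, respectively.

\begin{lemma}
\label{lem:aux}
\leavevmode
\begin{enumerate}
    \item[(a)] For any queries, $\sum_{t=1}^T \log(1+\sigma^{-2}\sigma_{t-1}^2(\*x_t)) \leq 2\gamma_T$ and $\sum_{t=1}^T \sigma_{t-1}(\*x_t) \leq \sqrt{C_1 T\gamma_T}$.
    \item[(b)] If $Z_1,\dots,Z_N$ are centered Gaussian variables with STD at most $s$, then $\EE[\max_i Z_i] \leq s\sqrt{2\log N}$.
    \item[(c)] Under Assumption~\ref{as:path}, $\EE[G] \leq L_f$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By successive Schur complements, the first sum equals $\log\det(\*I+\sigma^{-2}\*K)$ for the kernel matrix $\*K$ of the queries.\footnote{An initial dataset only lowers each $\sigma_{t-1}(\*x_t)$, so (a), and with it all our results, also holds when one is present.}
Concavity gives $u \leq \frac{C_1}{2}\log(1+\sigma^{-2}u)$ for $u \in [0,1]$.
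Hence $\sum_t \sigma_{t-1}^2(\*x_t) \leq C_1\gamma_T$, and the Cauchy--Schwarz inequality gives the second claim.

(b) Jensen's inequality gives $\exp(\lambda\,\EE[\max_i Z_i]) \leq \sum_i \EE[e^{\lambda Z_i}] \leq N e^{\lambda^2 s^2/2}$.
Take logarithms and optimize over $\lambda > 0$.

(c) With $u_0 = b\sqrt{\log(ad)}$, we have $\Pr(G > u_0+u) \leq e^{-u^2/b^2}$ for $u > 0$.
Thus $\EE[G] \leq u_0 + \int_0^\infty e^{-u^2/b^2}\,du = L_f$.
\end{proof}

\section{Proof for Section~\ref{sec:MC}}
\label{app:MC}

\begin{proof}[Proof of Lemma~\ref{lem:MC}]
It suffices to prove the inequality given $\cD_{t-1}$, so all expectations in this proof are conditional on $\cD_{t-1}$.
Write $k_{t-1}(\*z,\*x) = \*\phi(\*z)^\top\*\phi(\*x)$ with feature vectors in $\ell^2$.\footnote{Take the coordinates of $k_{t-1}(\*x,\cdot)$ in an orthonormal basis of the reproducing kernel Hilbert space of $k_{t-1}$. This space is separable because $\cX$ is finite or $k_{t-1}$ is continuous.}
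Then $\|\*\phi(\*z)\|_2 = \sigma_{t-1}(\*z) \leq 1$.
Define
\[
    \*W(\*z) = \frac{\*\phi(\*z)\*\phi(\*z)^\top}{\sigma_{t-1}(\*z)},
    \qquad
    \*v = \frac{\*\phi(\*x_t)}{\sqrt{\sigma_{t-1}^2(\*x_t)+\sigma^2}},
\]
with $0/0 = 0$.
We have $\|\*v\|_2 \leq 1$ and $\|\*W(\*z)\|_F \leq 1$, where $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm.
By Eq.~\eqref{eq:update}, $\*v^\top\*W(\*z)\*v = (\sigma_{t-1}^2(\*z)-\sigma_t^2(\*z))/\sigma_{t-1}(\*z)$.
Factoring the difference of squares and using $0 \leq \sigma_t \leq \sigma_{t-1}$, we get, for every $\*z \in \cX$,
\begin{equation}
    \sigma_{t-1}(\*z)-\sigma_t(\*z)
    \;\leq\; \*v^\top\*W(\*z)\*v
    \;\leq\; 2\bigl(\sigma_{t-1}(\*z)-\sigma_t(\*z)\bigr).
    \label{eq:sandwich}
\end{equation}

Let $\widehat{\*W} = \frac{1}{M_t}\sum_m \*W(\*x^*_{t,m})$ and $\overline{\*W} = \EE[\*W(\*x^*)]$.
The left inequality in Eq.~\eqref{eq:sandwich} gives
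\begin{equation}
    \Delta_t(\*x_t) \leq \*v^\top\widehat{\*W}\*v
    \leq \*v^\top\overline{\*W}\*v + \|\widehat{\*W}-\overline{\*W}\|_F.
    \label{eq:split}
\end{equation}
Since $\*v$ is independent of $\*x^*$, the right inequality in Eq.~\eqref{eq:sandwich} gives
\[
    \EE\bigl[\*v^\top\overline{\*W}\*v\bigr]
    = \EE\bigl[\*v^\top\*W(\*x^*)\*v\bigr]
    \leq 2\,\EE[\sigma_{t-1}(\*x^*)-\sigma_t(\*x^*)].
\]
Since $\widehat{\*W}$ is the average of $M_t$ i.i.d.\ copies of $\*W(\*x^*)$,
\[
    \EE\bigl[\|\widehat{\*W}-\overline{\*W}\|_F^2\bigr]
    = \frac{\EE\bigl[\|\*W(\*x^*)\|_F^2\bigr] - \|\overline{\*W}\|_F^2}{M_t}
    \leq \frac{1}{M_t}.
\]
Hence the last term of Eq.~\eqref{eq:split} has expectation at most $1/\sqrt{M_t}$, and the lemma follows.
\end{proof}

\section{Proof for Section~\ref{sec:regret}}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:STD}]
Since $\Delta_t \geq 0$, Eq.~\eqref{eq:AF} gives $c_t\sigma_{t-1}(\*x) \leq \Delta_t(\*x_t) + c_t\sigma_{t-1}(\*x_t)$ for every $\*x \in \cX$.
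Therefore, for $t \leq T$,
\begin{equation}
    s_T \leq s_{t-1} \leq \sigma_{t-1}(\*x_t) + \frac{\Delta_t(\*x_t)}{c_t}.
    \label{eq:greedy}
\end{equation}
Lemma~\ref{lem:MC}, together with $c_t \geq c_T$ and $\sigma_{t-1} \geq \sigma_t$, then gives
\begin{equation}
    \EE[s_T] \leq \EE[\sigma_{t-1}(\*x_t)]
    + \frac{2}{c_T}\,\EE[\sigma_{t-1}(\*x^*)-\sigma_t(\*x^*)]
    + \frac{1}{c_t\sqrt{M_t}}.
    \label{eq:step}
\end{equation}
Average over $t = 1,\dots,T$.
The first terms sum to at most $\sqrt{C_1T\gamma_T}$ by Lemma~\ref{lem:aux}(a), and the second terms telescope to at most $2/c_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BSR}]
We first choose a deterministic set $A \subset \cX$ with $|A| \leq N_T$ and $\EE[f(\*x^*) - \max_A f] \leq 1/T$.
If $\cX$ is finite, take $A = \cX$.
Otherwise, cut $[0,r]^d$ into $N_T$ congruent cubes and keep one point of $\cX$ from each cube that meets $\cX$.
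Then $\*x^*$ is within $\ell_1$-distance $1/(TL_f)$ of $A$, so $f(\*x^*) - \max_A f \leq G/(TL_f)$, and Lemma~\ref{lem:aux}(c) applies.

Conditioning on $\cD_T$ shows that $\EE[f(\hat{\*x}_T)] = \EE[\max_{\cX}\mu_T] \geq \EE[\max_A \mu_T]$.
Hence
\begin{equation}
    {\rm BSR}_T
    \leq \EE\Bigl[\max_{\*x \in A}\bigl(f(\*x)-\mu_T(\*x)\bigr)\Bigr] + \frac1T
    \leq \sqrt{2\log N_T}\;\EE[s_T] + \frac1T,
    \label{eq:regret}
\end{equation}
where the last step is Lemma~\ref{lem:aux}(b) applied given $\cD_T$.
Lemma~\ref{lem:STD} now yields Eq.~\eqref{eq:main}.

Eq.~\eqref{eq:original} follows because $\beta_T \geq \max\{1, 2\log N_T\}$ and $1/T \leq c_1/(Tc_T)$.
Its two hidden constants can be taken to be $2+c_1$ and $1$; the original proof absorbs $1/T$ in the same way.
\end{proof}

\section{Additional Results}

The proof of Theorem~\ref{thm:BSR} is complete at this point.
This section proves the two extensions mentioned in Section~\ref{sec:regret}.

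\subsection{Arbitrary Samples}
\label{app:any}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
The first inequality in Eq.~\eqref{eq:split} and Eqs.~\eqref{eq:greedy} and~\eqref{eq:regret} do not use the distribution of the samples.
With $u_t = \sigma^{-2}\sigma_{t-1}^2(\*x_t)$, we have
\[
    \Delta_t(\*x_t) \leq \*v^\top\widehat{\*W}\*v \leq \|\*v\|_2^2 = \frac{u_t}{1+u_t} \leq \log(1+u_t).
\]
Averaging Eq.~\eqref{eq:greedy} and applying Lemma~\ref{lem:aux}(a) gives $s_T \leq \sqrt{C_1\gamma_T/T} + 2\gamma_T/(Tc_T)$ on every run.
Substitute this into Eq.~\eqref{eq:regret}.
\end{proof}

\subsection{Rounds with a Single Sample}
\label{app:one}

Let $S_T'$ be $S_T$ with its sum restricted to the rounds with $M_t \geq 2$.
The following bound implies Eq.~\eqref{eq:original} even when $\log M_t$ is read as zero at $M_t = 1$.

\begin{lemma}
Under the hypotheses of Eq.~\eqref{eq:original}, ${\rm BSR}_T \leq \sqrt{\beta_T}\,(S_T' + 1/T) + 2/T$.
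\end{lemma}
\begin{proof}
Suppose that $M_t = 1$ and put $\*z = \*x^*_{t,1}$.
If $\sigma_{t-1}(\*x) < \sigma_{t-1}(\*z)$, then Eq.~\eqref{eq:update} and $|k_{t-1}(\*z,\*x)| \leq \sigma_{t-1}(\*z)\sigma_{t-1}(\*x)$ give $\Delta_t(\*x) \leq \Delta_t(\*z)$, so $\*x$ is not a maximizer in Eq.~\eqref{eq:AF}.
Thus $\sigma_{t-1}(\*x_t) \geq \sigma_{t-1}(\*z)$, and
\[
    \EE[\sigma_T(\*x^*)] \leq \EE[\sigma_{t-1}(\*x^*)] = \EE[\sigma_{t-1}(\*z)] \leq \EE[\sigma_{t-1}(\*x_t)].
\]
In the other rounds, use $\sigma_T(\*x^*) \leq s_T$ and Eq.~\eqref{eq:step}.
Averaging gives $\EE[\sigma_T(\*x^*)] \leq S_T'$.

We convert this into regret as \citet{russo2014} and \citet{takeno2026} do.
Build $A$ as before, with $L$ in place of $L_f$, and let $\*w$ be a point of $A$ nearest to $\*x^*$ in $\|\cdot\|_1$.
Then $\EE[f(\*x^*) - f(\*w)] \leq 1/T$.
For any fixed $\*x, \*x'$, the difference $|\sigma_T(\*x)-\sigma_T(\*x')|$ is at most the posterior STD of $f(\*x)-f(\*x')$, which is at most its prior STD.
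Hence $\sigma_T(\*w) \leq \sigma_T(\*x^*) + 1/T$, by Assumption~\ref{as:kernel} or, for finite $\cX$, because $\*w = \*x^*$.
Finally,
\[
    f(\*w)-\mu_T(\*w) \leq \sqrt{\beta_T}\,\sigma_T(\*w)
    + \sum_{\*x \in A}\bigl(f(\*x)-\mu_T(\*x)-\sqrt{\beta_T}\,\sigma_T(\*x)\bigr)_+ .
\]
With $Z \sim \mathcal{N}(0,1)$, each summand has expectation at most $\EE[(Z-\sqrt{\beta_T})_+] \leq e^{-\beta_T/2} \leq 1/(|A|T)$.
Inserting these estimates into ${\rm BSR}_T \leq \EE[f(\*x^*)-\mu_T(\*w)]$ proves the claim.
\end{proof}

\end{document}
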